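# Collective state concentration in randomly connected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of $n$ binary neurons with independent Gaussian couplings and deterministic synchronous updating. We ask how likely it is that a network brings a finite fraction of all its states to a mean mutual overlap of at least $q$. For $0<q\le 1/2$, and for time horizons much longer than $\ln n$ and much shorter than $n$, we prove that the probability is $e^{-nI(q)+o(n)}$, where $I(q)$ is an explicit maximum over one parameter. The exponent does not vanish with $q$, but tends to $\pi/4-1/2-\frac12\ln(\pi/2)\approx0.0596$. This constant is the exact cost of a macroscopic failure of the distance law on these time scales. For $1/2<q<1$ we obtain only bounds, which place the exponent between $0.144$ and $0.284$.

## I. Introduction

Networks with random asymmetric connections are a standard model of irregular neural activity. In the simplest version the neurons are binary and are updated in parallel without noise. For an infinite network, the overlap of two states obeys the distance law $q\mapsto(2/\pi)\arcsin q$ and decays to zero unless $q=\pm1$ [1]. Mean-field theory also finds no frozen phase when the couplings are fully asymmetric [2].

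A finite network departs from this picture through rare events. Its mean number of cycles was computed in Refs. [3,4]. Bastolla and Parisi [5] and Toyoizumi and Huang [6] approximated the overlap of two states by a binomial Markov chain. The latter authors, building on Ref. [7], used this chain to describe *state concentration*, in which two states approach each other and merge. In the chain, a small overlap $q$ costs about $\frac12(1-4/\pi^2)q^2$ per neuron, and keeping it costs a further amount at every step. Rigorous large deviation principles are known for the empirical law of neuronal paths in noisy networks over a fixed time [8,9].

In this work we ask about concentration of the state space as a whole. How likely is a network that brings a finite fraction of its $2^n$ states close together? This event involves exponentially many trajectories and times that grow with $n$, so the theories above do not cover it. We know of no earlier result on its probability.

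Our answer has three parts. First, for every $q$ we bound the probability from above, up to times proportional to $n$. Second, for $q\le1/2$ we construct networks that attain the bound. They concentrate their states in $O(\ln n)$ steps and keep them together for a time proportional to $n$, at no further exponential cost. Third, we show that the cost stays positive as $q\to0$, in contrast with the cost for a single pair of states.

Section II defines the model, and Sec. III introduces the exponent and states the results. The upper bound is proved in Sec. IV and the lower bound in Sec. V. Section VI concludes. Four technical lemmas are proved in the appendices.

## II. Model definition

The couplings $J_{ij}$, $1\le i,j\le n$, including the diagonal ones, are independent Gaussian variables with mean zero and variance $1/n$. A state $\sigma\in\{\pm1\}^n$ evolves by

$$\sigma(t+1)=F\sigma(t),\qquad F\sigma=\operatorname{sgn}(J\sigma). \tag{1}$$

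Almost surely no input vanishes, so $F$ is odd. We use the normalized scalar product $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$ and its norm $\|x\|$. The overlap of two states is their scalar product. We write $\varphi(q)=(2/\pi)\arcsin q$, and note that $|\varphi(q)|\le\frac23|q|$ for $|q|\le\frac12$.

The mean overlap at time $t$ of a nonempty set $A$ of initial states is

$$q_t(A)=\frac1{|A|^2}\sum_{\sigma,\sigma'\in A}\langle F^t\sigma,F^t\sigma'\rangle=\Big\|\frac1{|A|}\sum_{\sigma\in A}F^t\sigma\Big\|^2 .$$

The largest fraction of states that the network has concentrated to overlap $q$ is

$$M_t(q)=\max\{2^{-n}|A|:\ q_t(A)\ge q\}. \tag{2}$$

We also consider the mean absolute overlap $O_t=4^{-n}\sum_{\sigma,\sigma'}|\langle F^t\sigma,F^t\sigma'\rangle|$, which vanishes according to the distance law. Both quantities are functions of $J$ alone.

We shall use *Gaussian conditioning*, as in Ref. [10]. Suppose that orthonormal vectors $e_1,e_2,\dots$ are chosen successively, with $e_s$ depending only on $Je_1,\dots,Je_{s-1}$ and on variables independent of $J$. Then the $Je_s$ are independent standard Gaussian vectors, independent of those variables. The reason is that the restriction of $J$ to the orthogonal complement of the earlier vectors keeps its original law.

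## III. Mean-field analysis

Let $Z$ be a standard Gaussian variable and $\gamma$ its law. A neuron whose input has a frozen part $r\xi$ and a fluctuating part of variance $1-r^2$ has mean activity

$$v_r(\xi)=\mathbb E\operatorname{sgn}\big(r\xi+\sqrt{1-r^2}\,Z\big).$$

This function satisfies the standard identities

$$\mathbb E[Zv_r(Z)]=r\sqrt{2/\pi},\qquad \mathbb E[v_r(Z)^2]=\varphi(r^2). \tag{3}$$

Fix $0<q<1$ and write $v=v_{\sqrt q}$. Heuristically, a cloud of states with mutual overlap $q$ gives neuron $i$ a frozen input $\sqrt q\,\xi_i$, and its next overlap is $n^{-1}\sum_iv(\xi_i)^2$. For Gaussian $\xi_i$ this equals $\varphi(q)<q$. To keep the overlap, the $\xi_i$ must be atypical, at the cost

$$I(q)=\max_{\theta\ge0}\Big[\theta q-\ln\mathbb E\,e^{\theta v(Z)^2}\Big],\qquad v(Z)=\operatorname{erf}\Big(Z\sqrt{\tfrac{q}{2(1-q)}}\Big). \tag{4}$$

The tilted mean of $v^2$ increases strictly from $\varphi(q)$ to $1$ as $\theta$ grows. Hence the maximizer $\theta_q$ is positive, unique and continuous in $q$, and $I(q)>0$. Define

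$$\nu_q(d\xi)=N_q^{-1}e^{\theta_qv(\xi)^2}\gamma(d\xi),\qquad N_q=\mathbb E\,e^{\theta_qv(Z)^2}.$$

Then $\int v^2d\nu_q=q$, and the relative entropy $D(\nu_q\|\gamma)$ equals $I(q)$.

The cloud must also be reachable from random initial states. This is decided by the map

$$\Phi_q(r)=q^{-1/2}\int v\,v_r\,d\nu_q ,$$

which will govern the overlap of a state with the frozen direction. It fixes $0$ and $\sqrt q$. Let $\Lambda(q)=\Phi_q'(0)$, which is continuous in $q$.

**Lemma 1** (Appendix D).

1. As $q\to0$, $I(q)\to I_0=\frac\pi4-\frac12-\frac12\ln\frac\pi2$.
2. $\Lambda(q)>1$ for $0<q\le\frac12$.
3. If $\Lambda(q)>1$, then $\Phi_q(r)>r$ for $0<r<\sqrt q$.

The main result is that for $q\le1/2$ this mechanism works, and that no other mechanism is cheaper.

**Theorem.** *Let $0<q<1$ and $\varepsilon>0$. There are $C,\delta>0$ such that the following hold for all large $n$.*

*(a) The probability that $M_t(q)>e^{-\delta n}$ for some $t\le\delta n$ is at most $e^{-n(I(q)-\varepsilon)}$.*

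*(b) If $q\le\frac12$, then with probability at least $e^{-n(I(q)+\varepsilon)}$ there are a unit vector $u$ and a set $A$ with $2^{-n}|A|\ge\frac12-\varepsilon$ such that*

$$\langle F^t\sigma,u\rangle\ge\sqrt q\qquad\text{for all }\sigma\in A\text{ and }C\ln n\le t\le\delta n. \tag{5}$$

*If $q>\frac12$, the same holds with $I(q)$ replaced by $I_1=\frac12(\ln\pi-\gamma_{\rm E})\approx0.2838$, where $\gamma_{\rm E}$ is Euler's constant.*

**Corollary.** *Suppose that $T_n/\ln n\to\infty$ and $T_n/n\to0$. For $0<q\le\frac12$ and $0<\mu<\frac12$,*

$$\lim_{n\to\infty}\frac1n\ln\mathbb P\Big[\max_{t\le T_n}M_t(q)\ge\mu\Big]=-I(q). \tag{6}$$

*Moreover, with either the upper or the lower limit in $n$,*

$$\lim_{\eta\downarrow0}\ \lim_{n\to\infty}\frac1n\ln\mathbb P\Big[\max_{t\le T_n}O_t\ge\eta\Big]=-I_0 . \tag{7}$$

*Proof.* Equation (5) implies $q_t(A)\ge q$, so the theorem gives Eq. (6).

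If $O_t\ge\eta$, there is a state $y$ for which $|\langle F^t\sigma,y\rangle|$ has mean at least $\eta$ over $\sigma$. From each pair $\pm\sigma$ choose a member whose image has nonnegative overlap with $y$. This shows that $M_t(\eta^2)\ge\frac12$. Conversely, $O_t\ge qM_t(q)^2$. Equation (7) now follows from Eq. (6) and Lemma 1. ∎

At $q=\frac12$ the variable $v(Z)$ is uniform on $[-1,1]$, so

$$I(\tfrac12)=\max_\theta\Big[\frac\theta2-\ln\int_0^1e^{\theta x^2}dx\Big]\approx0.1443 .$$

Since $M_t(q)$ decreases with $q$, the upper and lower limits in Eq. (6) lie between $-I_1$ and $-I(\frac12)$ when $\frac12<q<1$. The upper bound also covers $q=1$, where a finite fraction of the states merge exactly.

The constant $I_0$ has a spectral reading. The density of real eigenvalues of $J$ at $x>1$ decays with exponent $\frac12(x^2-1)-\ln x$ [11]. This equals $I_0$ at $x=\sqrt{\pi/2}$, the eigenvalue that just offsets the mean gain $\sqrt{2/\pi}$ of a neuron. The proofs do not use this observation.

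## IV. Upper bound on collective state concentration

We first bound one step of a fixed number $k$ of trajectories. Call a $k\times k$ correlation matrix *admissible* if all its off-diagonal entries lie within $\eta$ of a common value $p\in[0,q]$. Draw initial states $\sigma^1,\dots,\sigma^k$ independently and uniformly. Let $\mathcal E_t$ be the event that their overlap matrix at time $t-1$ is admissible and

$$\Big\|\frac1k\sum_{j=1}^kF^t\sigma^j\Big\|^2\ge q-\frac6{\sqrt k}. \tag{8}$$

**Lemma 2** (Appendix A). *Given $q$ and $\varepsilon$, there are $k$ and $\eta,\delta>0$ such that $\mathbb P(\mathcal E_t)\le e^{-n(I(q)-\varepsilon)}$ for all large $n$ and $1\le t\le\delta n$.*

A concentrated set may be assembled from many groups of states that arrive at different times, so a sample from it need not be admissible. The next lemma isolates one group and loses only a constant factor in size.

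**Lemma 3** (Appendix B). *For every $\zeta\in(0,1)$ there is $\beta\in(0,1)$ with the following property. Let $X$ map a finite set $A$ into the unit ball of a Euclidean space, and let $\ell:A\to[-1,1]$. Then there is $B\subset A$ with $|B|\ge\beta|A|$ such that:*

- *the mean of $\ell$ on $B$ is at least its mean on $A$ minus $\zeta$;*
- *for independent uniform $\sigma,\sigma'\in B$, the variance of $\langle X(\sigma),X(\sigma')\rangle$ is at most $3\zeta$.*

*Proof of part (a).* Take $k,\eta,\delta$ from Lemma 2. Take $\beta$ from Lemma 3 with $\zeta=\min\{k^{-1/2},\eta^2/(6k^2)\}$. By Markov's inequality and a union bound, outside an event of probability $e^{-n(I(q)-3\varepsilon)}$ we have

$$\mathbb P(\mathcal E_t\mid J)\le e^{-\varepsilon n}\qquad(1\le t\le\delta n). \tag{9}$$

We claim that every such network satisfies

$$M_t(q)\le\beta^{-1}\max\{M_{t-1}(q),\,2e^{-\varepsilon n/k}\}\qquad(1\le t\le\delta n). \tag{10}$$

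Suppose that $\beta M_t(q)>M_{t-1}(q)$, and let $A$ attain $M_t(q)$. Let $u$ be the unit vector along the mean of $F^t\sigma$ over $A$. Apply Lemma 3 with $X=F^{t-1}$ and $\ell(\sigma)=\langle F^t\sigma,u\rangle$, whose mean on $A$ is at least $\sqrt q$. The resulting set satisfies $2^{-n}|B|>M_{t-1}(q)$, and therefore $p=q_{t-1}(B)<q$.

Draw $k$ states independently from $B$. By Chebyshev's inequality, with probability at least $3/4$ all their overlaps at time $t-1$ lie within $\eta$ of $p$. With probability at least $3/4$ their average of $\ell$ is at least $\sqrt q-3/\sqrt k$, which implies Eq. (8). Thus

$$\mathbb P(\mathcal E_t\mid J)\ge\tfrac12\big(\beta M_t(q)\big)^k,$$

and Eq. (9) gives Eq. (10).

It remains to start the recursion. Let $m$ be the mean of a set $A$ of states. Jensen's inequality gives

$$2^{-n}|A|\,e^{n\|m\|^2}\le2^{-n}\sum_\sigma e^{n\langle m,\sigma\rangle}\le e^{n\|m\|^2/2},$$

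so $M_0(q)\le e^{-qn/2}$. Iterating Eq. (10) yields $M_t(q)\le\beta^{-t}\max\{e^{-qn/2},2e^{-\varepsilon n/k}\}$. After decreasing $\delta$, this is at most $e^{-\delta n}$ for all $t\le\delta n$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

## V. Networks that concentrate their states

For the lower bound we plant a frozen direction in the couplings. The resulting ensemble is a multi-valued relative of the one-pattern model of Krauth, Nadal and Mézard [12], and its overlap map is of the type found there and by Kepler and Abbott [13]. We then transfer the conclusion to the original ensemble, in the manner of planting arguments for random constraint problems [14].

Let $\nu$ be a symmetric law with sub-Gaussian tails and $D=D(\nu\|\gamma)<\infty$. Let $\omega$ be an odd step function with finitely many steps, positive on $(0,\infty)$, with $\int\omega^2d\nu=1$. Write $\Omega$ for its set of nonzero values.

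The *planted law* $\widetilde{\mathbb P}$ is defined as follows. Draw $\xi_1,\dots,\xi_n$ independently from $\nu$, and set $w_i=\omega(\xi_i)$ and $u=w/\|w\|$. With an independent matrix $G$ distributed as the original couplings, put

$$Jx=\langle x,u\rangle\,\xi+G\big(x-\langle x,u\rangle u\big). \tag{11}$$

Let $\Phi(r)=\int\omega\,v_r\,d\nu$. This map is odd and nondecreasing on $[-1,1]$.

**Lemma 4** (Appendix C). *Suppose that $\Phi(r)\ge(1+\kappa)r$ on $[0,\sqrt q]$ for some $\kappa>0$. There are $C,\delta>0$ such that, for every $\varepsilon>0$, with $\widetilde{\mathbb P}$-probability tending to one, Eq. (5) holds for a set with $2^{-n}|A|\ge\frac12-\varepsilon$.*

*Proof of part (b).* We first show that planting costs only $D$ per neuron. Define the set of self-consistent patterns

$$\mathcal S(J)=\{w\in\Omega^n:\ \omega(Jw/\|w\|)=w\},$$

where $\omega$ acts on each coordinate. For fixed $w$, the vector $Jw/\|w\|$ is standard Gaussian under $\mathbb P$. Equation (11) is the conditional law of $J$ given that this vector equals $\xi$. Hence the planted law of $(w,J)$ is

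$$\widetilde{\mathbb P}(w,dJ)=\mathbf 1\{w\in\mathcal S(J)\}\,L(Jw/\|w\|)\,\mathbb P(dJ),\qquad L(\xi)=\prod_i\frac{d\nu}{d\gamma}(\xi_i). \tag{12}$$

A planted network has few self-consistent patterns. Condition on $\xi$, and consider the patterns $w'$ for which $\langle w',u\rangle/\|w'\|$ has a given value $r$. Each belongs to $\mathcal S(J)$ with probability

$$\operatorname{Prob}\big[\omega(r\xi+\sqrt{1-r^2}\,\mathbf Z)=w'\big],$$

where $\mathbf Z$ is a standard Gaussian vector. These probabilities sum to at most one. The value of $r$ is determined by the joint empirical distribution of $w$ and $w'$, so $\widetilde{\mathbb E}|\mathcal S(J)|\le(n+1)^{|\Omega|^2}$.

By Markov's inequality and the law of large numbers, with planted probability tending to one we have $|\mathcal S(J)|\le e^{\varepsilon n/3}$ and $L(\xi)\le e^{n(D+\varepsilon/3)}$. Sum Eq. (12) over $w$ on this event. Any set $\mathcal A$ of networks with $\widetilde{\mathbb P}(\mathcal A)\to1$ then satisfies

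$$\mathbb P(\mathcal A)\ge\tfrac12e^{-n(D+2\varepsilon/3)}\qquad\text{for large }n. \tag{13}$$

We now choose $\nu$ and $\omega$. Let $q\le\frac12$. By Lemma 1 and continuity, there is $q'>q$ with $\Lambda(q')>1$ and $I(q')<I(q)+\varepsilon/6$. Take $\nu=\nu_{q'}$. Part 3 of Lemma 1 shows that $\Phi_{q'}(r)/r$ has infimum greater than one on $(0,\sqrt q]$. On this interval $|v_r(\xi)|\le r|\xi|/\sqrt{1-q}$. The same lower bound, slightly weakened, therefore holds for $\Phi(r)/r$ if $\omega$ is close enough to $v_{\sqrt{q'}}/\sqrt{q'}$ in $L^2(\nu)$. Lemma 4 and Eq. (13) give the claim.

For $q>\frac12$, take $\omega=\operatorname{sgn}$. Let $\nu$ be the symmetric law of $\pm aR$, where $a>1$ and $R$ has density $xe^{-x^2/2}$ on $(0,\infty)$. Since $\operatorname{Prob}(R>x)=e^{-x^2/2}$, a Gaussian integral gives

$$\Phi(r)=\frac{ar}{\sqrt{1+(a^2-1)r^2}} .$$

This satisfies the hypothesis of Lemma 4 for every $q<1$. As $a\downarrow1$, we have $D\to\mathbb E\ln(\sqrt{\pi/2}\,R)=I_1$, which completes the proof. ∎

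## VI. Conclusion

We have determined the exponential order of the probability that a Gaussian network concentrates a finite fraction of its states to overlap $q\le1/2$, for horizons $\ln n\ll T\ll n$. The cost of keeping the overlap for a single step is unavoidable. It is also sufficient, because the same atypical couplings act at every step and also draw random states in.

We have not determined the exponent for $1/2<q\le1$ in general. The proof gives Eq. (6) whenever $\Lambda(q)>1$. A rough numerical estimate, on which nothing above depends, suggests that this condition fails before $q=3/4$. Times much longer than $n$, including the exponential times at which typical trajectories are predicted to close [5,6], are also outside our method.

## Appendix A: One step of $k$ trajectories

We prove Lemma 2. Put $\theta=\theta_q$ and $S(h)=(k^{-1}\sum_j\operatorname{sgn}h_j)^2$ for $h\in\mathbb R^k$. Let $\mathbb E_\Gamma$ denote the average over a centered Gaussian vector $h$ with correlation matrix $\Gamma$.

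Suppose first that all off-diagonal entries of $\Gamma$ equal $p\in[0,q]$, so that $h_j=\sqrt p\,Z+\sqrt{1-p}\,Z_j$. Given $Z$, the average sign has mean $v_{\sqrt p}(Z)$ and variance at most $1/k$. Furthermore,

$$v_{\sqrt p}(Z)=\mathbb E\big[v(\sqrt{p/q}\,Z+\sqrt{1-p/q}\,Z')\mid Z\big]$$

for an independent standard Gaussian $Z'$. Jensen's inequality gives $\mathbb E_\Gamma e^{\theta S}\le N_q+2\theta e^\theta/\sqrt k$.

Let $f(h)=\sup_{h'}[S(h')-H|h-h'|]$, with the Euclidean distance. This function is $H$-Lipschitz and satisfies $S\le f\le1$. It equals $S$ when all $|h_j|>1/H$, so $\mathbb E_\Gamma e^{\theta f}\le\mathbb E_\Gamma e^{\theta S}+ke^\theta/H$. Also, $\mathbb E_\Gamma e^{\theta f}$ is uniformly continuous in $\Gamma$. We can therefore choose $k$, then $H$, then $\eta$, so that

$$6\theta/\sqrt k\le\varepsilon/4,\qquad\ln\mathbb E_\Gamma e^{\theta f}\le\ln N_q+\varepsilon/4\quad\text{for all admissible }\Gamma. \tag{A1}$$

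Orthonormalize the $d=kt\le n$ states at times $0,\dots,t-1$ in temporal order. If a state lies in the span of its predecessors, add a new unit vector by a fixed rule. Gaussian conditioning gives an $n\times d$ standard Gaussian matrix $W$ with rows $W_i$. The $k$ inputs to neuron $i$ at time $t-1$ are $UW_i$, where $U$ is a $k\times d$ matrix and $UU^{\mathsf T}$ is the overlap matrix at that time. On $\mathcal E_t$ this matrix is admissible and

$$n^{-1}\sum_if(UW_i)\ge q-6/\sqrt k. \tag{A2}$$

Since $U$ depends on $W$, we use a net. The operator norm of $W$ exceeds $2\sqrt n+x$ with probability at most $e^{-x^2/2}$ [15]. Set $K=2+\sqrt{2I(q)}$. Outside an event of probability $e^{-nI(q)}$, the left side of Eq. (A2) is then $HK$-Lipschitz in $U$ for the Frobenius norm.

The matrices $U$ with admissible $UU^{\mathsf T}$ lie in a ball of radius $\sqrt k$. They contain a net of mesh $\chi=\varepsilon/(8\theta HK)$ with at most $(1+2\sqrt k/\chi)^{kd}$ points. This number is at most $e^{\varepsilon n/8}$ if $t\le\delta n$ and $\delta$ is small.

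At a fixed net point, the exponential Markov inequality and Eq. (A1) give

$$\mathbb P\Big[n^{-1}\sum_if(UW_i)\ge q-\frac6{\sqrt k}-\frac\varepsilon{8\theta}\Big]\le e^{-n(I(q)-5\varepsilon/8)}.$$

Hence $\mathbb P(\mathcal E_t)\le e^{-nI(q)}+e^{-n(I(q)-3\varepsilon/4)}$, which proves the lemma. ∎

## Appendix B: A subset with nearly constant overlap

We prove Lemma 3 by the energy increment argument familiar from regularity lemmas [16]. Give $A$ the uniform law. The energy of a partition $\mathcal P$ is $\mathbb E\|\mathbb E[X\mid\mathcal P]\|^2\in[0,1]$. Call a cell *bad* if the covariance operator of $X$ on it has norm greater than $\zeta$.

On a bad cell, the centered projection $Y$ of $X$ on some unit vector has $\mathbb EY^2>\zeta$. Since $|Y|\le2$, we have $\mathbb E|Y|>\zeta/2$. Splitting the cell into $\{Y\ge0\}$ and $\{Y<0\}$ raises the energy by at least $\zeta^2/4$ times the mass of the cell.

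Start from the trivial partition, and split all bad cells as long as their total mass exceeds $\zeta/4$. This stops within $16/\zeta^3$ rounds, with at most $N=2^{16/\zeta^3}$ cells. Put $\beta=\zeta/(4N)$. Discard the bad cells and the cells of mass less than $\beta$. The discarded mass is at most $\zeta/2$, so the mean of $\ell$ falls by at most $\zeta$. Some remaining cell $B$ therefore has the required mean.

Let $m$ and $\Sigma$ be the mean and covariance of $X$ on $B$. The variance of the scalar product is $2\langle m,\Sigma m\rangle+\operatorname{tr}\Sigma^2\le3\zeta$. ∎

## Appendix C: Dynamics of the planted network

We prove Lemma 4. Escape from a random start has been analyzed in a similar way for message-passing algorithms [17]. Take $\sigma(0)$ uniform and independent of the network. Put $r_t=\langle\sigma(t),u\rangle$ and $q_{ts}=\langle\sigma(t),\sigma(s)\rangle$.

**Representation.** Orthonormalize the vectors $y_t=\sigma(t)-r_tu$ inside $u^\perp$, as in Appendix A, to obtain $e_0,e_1,\dots$. Set $W_s=Ge_s$ and $b_{ts}=\langle y_t,e_s\rangle$, with $b_{tt}\ge0$. Then

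$$J\sigma(t)=r_t\xi+\sum_{s\le t}b_{ts}W_s,\qquad\sum_jb_{tj}b_{sj}=q_{ts}-r_tr_s. \tag{C1}$$

Let $\mathcal F_t$ be generated by $\xi,\sigma(0),W_0,\dots,W_{t-1}$. The state $\sigma(t)$ and the $b_{ts}$ are $\mathcal F_t$-measurable, while $W_t$ is standard Gaussian and independent of $\mathcal F_t$. For a horizon $T\le n-2$, the vectors $X_i=(\xi_i,\sigma_i(0),W_{0i},\dots,W_{Ti})$ are independent and identically distributed.

**Uniform averages.** We use the Vapnik–Chervonenkis inequality [18]. If a class of sets has growth function $\Delta(n)$, the probability that some empirical frequency deviates from its mean by more than $x$ is at most $8\Delta(n)e^{-nx^2/32}$. For intersections of three half-spaces in $\mathbb R^{T+3}$, we have $\Delta(n)\le(en/(T+4))^{3(T+4)}$.

This controls the empirical averages of $\omega(\xi_i)\operatorname{sgn}(a\cdot X_i)$ and $\operatorname{sgn}(a\cdot X_i)\operatorname{sgn}(a'\cdot X_i)$ simultaneously for all $a,a'$. It therefore applies to the random coefficients in Eq. (C1). Fix any $C$ and a small enough $\delta$. With probability tending to one, $\|w\|=1+O(n^{-2/5})$ and

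$$r_{t+1}=\Phi(r_t)+O(n^{-2/5})\quad(t\le C\ln n),\qquad|r_{t+1}-\Phi(r_t)|\le\kappa\sqrt q\quad(t\le\delta n). \tag{C2}$$

For $T=O(\ln n)$, standard tail bounds also give, with probability tending to one,

$$\max_i|X_i|=O(\ln n),\quad\langle u,\xi\rangle=\int\xi\,\omega\,d\nu+O(n^{-2/5}),\quad\max_{s\le T}|\langle u,W_s\rangle|\le n^{-2/5}. \tag{C3}$$

**Escape from zero.** Let $\lambda=\Phi'(0)=\sqrt{2/\pi}\int\xi\,\omega\,d\nu>1$. Let $\tau$ be the first time at which $|r_t|\ge n^{-1/3}$, and put $T_1=\lceil\ln n/\ln\lambda\rceil$. We show that $\widetilde{\mathbb P}(\tau>T_1)\to0$.

Let $s<t<\min(\tau,T_1)$. For fixed coefficients, removing $r_t\xi$ from an input changes its sign with probability $O(n^{-1/3})$. The uniform averages thus give

$$q_{t+1,s+1}=\varphi\bigg(\frac{q_{ts}-r_tr_s}{\sqrt{(1-r_t^2)(1-r_s^2)}}\bigg)+O(n^{-1/3}),\qquad q_{t0}=O(n^{-2/5}).$$

Since $\varphi$ contracts near zero, induction on $s$ yields $q_{ts}=O(n^{-1/3})$ uniformly. The Gram matrix of $y_0,\dots,y_t$ is then close to the identity in operator norm, and $\sum_{s<t}b_{ts}^2=O(n^{-2/3}\ln n)$.

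Write $m(t)=r_t\xi+\sum_{s<t}b_{ts}W_s$. Let $\mathcal G_t\in\mathcal F_t$ be the event

$$\max_i|m_i(t)|\le n^{-0.3},\qquad|b_{tt}-1|\le n^{-0.6},\qquad\big|\sqrt{2/\pi}\,\langle u,m(t)\rangle-\lambda r_t\big|\le n^{-0.7}.$$

By Eq. (C3) and the Cauchy–Schwarz inequality, with probability tending to one $\mathcal G_t$ holds for every $t<\min(\tau,T_1)$.

Given $\mathcal F_t$, the $\sigma_i(t+1)$ are independent. On $\mathcal G_t$ their means are $\sqrt{2/\pi}\,m_i(t)+O(n^{-0.9})$, so

$$\sqrt n\,r_{t+1}=\lambda\sqrt n\,r_t+z_{t+1}+O(n^{-0.2}),\qquad z_{t+1}=\sqrt n\big(r_{t+1}-\widetilde{\mathbb E}[r_{t+1}\mid\mathcal F_t]\big). \tag{C4}$$

Outside $\mathcal G_t$, define $z_{t+1}=W_{t1}$ instead. Put $z_0=\sqrt n\,r_0$.

The $u_i$ are uniformly bounded. On $\mathcal G_t$, the variable $z_{t+1}$ is thus conditionally a sum of independent centered terms of size $O(n^{-1/2})$, with total variance $1-O(n^{-0.6})$. On or off $\mathcal G_t$, uniformly for bounded $x$,

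$$\widetilde{\mathbb E}[e^{\mathrm ixz_{t+1}}\mid\mathcal F_t]=e^{-x^2/2}+O(n^{-1/2}),$$

and the same estimate holds unconditionally for $z_0$. Successive conditioning shows that $Y=\sum_{t\le T_1}\lambda^{-t}z_t$ converges in law to a centered Gaussian of variance $(1-\lambda^{-2})^{-1}$.

If $\tau>T_1$ and $\mathcal G_t$ holds for all $t<T_1$, then Eq. (C4) gives $Y=\lambda^{-T_1}\sqrt n\,r_{T_1}+O(n^{-0.2})=o(1)$. The limiting law has no atom, so $\widetilde{\mathbb P}(\tau>T_1)\to0$.

**Growth and persistence.** After time $\tau$, the first estimate in Eq. (C2) shows that $r_t$ keeps its sign and that $|r_t|$ grows by a factor of at least $1+\kappa/2$ per step until it reaches $\sqrt q$. This happens before time $C\ln n$ if $C$ is large. For $r\ge\sqrt q$, monotonicity gives $\Phi(r)\ge(1+\kappa)\sqrt q$. The second estimate then keeps $|r_t|\ge\sqrt q$, with the same sign, until time $\delta n$.

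By Markov's inequality, with planted probability tending to one this behavior holds for a fraction at least $1-2\varepsilon$ of the initial states. Since $F$ is odd, half of these have the positive sign. ∎

## Appendix D: Properties of the mean-field map

We prove Lemma 1.

**Small overlaps.** As $q\to0$ we have $v(Z)^2/q\to2Z^2/\pi$, with the bound $v(Z)^2/q\le2Z^2/(\pi(1-q))$. Put $\vartheta=\theta q$. For $0\le\vartheta<\pi/4$, the concave function maximized in Eq. (4) converges to $\vartheta+\frac12\ln(1-4\vartheta/\pi)$. The limit has a strict interior maximum at $\vartheta=\frac\pi4-\frac12$, with value $I_0$. By concavity the maxima converge, which proves part 1.

**Two unimodal functions.** Let $V(x)=\operatorname{erf}(x/\sqrt2)$, so that $v_r(\xi)=V(a_r\xi)$ with $a_r=r/\sqrt{1-r^2}$. On $(0,\infty)$ define

$$h_\theta=\frac{Ve^{\theta V^2}}x,\qquad h_*=\frac{V^3}x,\qquad P=\frac V{xV'}=\sum_{j\ge0}\frac{x^{2j}}{(2j+1)!!}.$$

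The derivative of $h_*$ has the sign of $3-P$, and that of $h_\theta$ has the sign of $2\theta-(P-1)/V^2$. Both $(P-1)/x^2$ and $x^2/V^2$ increase, so $(P-1)/V^2$ increases from $\pi/6$ to infinity. Thus $h_*$ and $h_\theta$ are bounded, unimodal and tend to zero at infinity. The mode is interior for $h_*$, and for $h_\theta$ when $\theta>\pi/12$.

**The slope at the origin.** With $v=v(Z)$, put

$$d_j(q)=\mathbb E\big[v^{2j+1}(\sqrt{2q/\pi}\,Z-v)\big],\qquad\Psi(q,\theta)=\sum_{j\ge0}\frac{\theta^j}{j!}d_j(q).$$

Then $qN_q(\Lambda(q)-1)=\Psi(q,\theta_q)$. Equation (3) and Gaussian integration by parts give

$$d_0(q)=\frac{2q}\pi-\varphi(q),\qquad d_1(q)=\frac{12q}{\pi^2}\arcsin\frac q{1+q}-\mathbb Ev^4. \tag{D1}$$

*Step 1: $d_1(\frac12)>0$, and $\Psi(\frac12,\theta)>0$ for $\theta\ge\frac43$.* Here $v=V(Z)$ is uniform on $[-1,1]$, so

$$d_0=\frac1\pi-\frac13>-0.01503,\qquad d_1=\frac6{\pi^2}\arcsin\frac13-\frac15>0.00659 .$$

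On $(0,\infty)$, the convex function $x/\sqrt\pi-V(x)$ changes sign once, from negative to positive, at a point $x_0$. Since $V(3/2)=0.8663\ldots>3/(2\sqrt\pi)$, we have $x_0>3/2$ and $V(x_0)^2>3/4$. The integrand of $d_{j+1}-V(x_0)^2d_j$ is nonnegative. Hence $d_j\ge(3/4)^{j-1}d_1$ for $j\ge1$, and

$$\Psi(\tfrac12,\theta)\ge d_0+\tfrac43(e-1)d_1>-0.01503+2.29\times0.00659>0 .$$

*Step 2: the same two inequalities hold for $q<\frac12$.* Substitute $x=a_{\sqrt q}Z$. Then $d_1(q)$ and $\Psi(q,\theta)$ are positive multiples of $\int_0^\infty hD_q\,dx$, with $h=h_*$ and $h=h_\theta$ respectively, where

$$D_q(x)=x^2\big(\alpha_q-g(x)\big)e^{-(1-q)x^2/(2q)},\qquad\alpha_q=\sqrt{2(1-q)/\pi},\qquad g=V/x .$$

The function $g$ decreases from $\sqrt{2/\pi}$ to zero, and $\int_0^\infty D_q=0$ by Eq. (3). Thus $\int_0^xD_q<0$ for all $x>0$. We may therefore choose $c>0$ so that $E(x)=\int_0^x(D_q-cD_{1/2})$ vanishes at the mode of $h$.

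Consider the ratio

$$\frac{D_q}{D_{1/2}}=\frac{\alpha_q-g}{\alpha_{1/2}-g}\,e^{-(1-2q)x^2/(2q)}.$$

It is positive and decreasing on $\{g>\alpha_q\}$, where both $D_q$ and $D_{1/2}$ are negative. It is also positive and decreasing on $\{g<\alpha_{1/2}\}$, where both are positive. Between these regions, $D_q\ge0\ge D_{1/2}$. So $D_q-cD_{1/2}$ has the sign pattern $-,+,-$, with the first part possibly absent.

Since $E(0)=E(\infty)=0$, it follows that $E\le0$ before the mode of $h$ and $E\ge0$ after it. Consequently

$$\int hD_q-c\int hD_{1/2}=-\int h'E\ge0,$$

and Step 1 gives $\int hD_q>0$.

*Step 3: $\theta_q>\frac43$ for $q\le\frac12$.* We have $\mathbb Ev^2\le2q/3$. From $d_1(q)>0$, Eq. (D1), and $\arcsin z\le1.02z$ on $[0,\frac13]$, we get

$$\mathbb Ev^4\le\frac{5q^2}{4(1+q)} .$$

Because $a_{\sqrt q}\le1$, the density of $|v|$ is nonincreasing on $[0,1]$. It is therefore a mixture of uniform densities on intervals $[0,b]$ with $b\le1$. This gives $\mathbb Ev^{2j}\le\frac5{2j+1}\mathbb Ev^4$ for $j\ge2$.

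At $\theta=\frac43$, expand

$$\mathbb E\big[(v^2-q)e^{\theta v^2}\big]=-q+\sum_{j\ge1}\Big(\frac{\theta^{j-1}}{(j-1)!}-q\frac{\theta^j}{j!}\Big)\mathbb Ev^{2j}. \tag{D2}$$

All the coefficients in the sum are positive, and

$$\sum_{j\ge2}\frac{5\theta^{j-1}}{(j-1)!\,(2j+1)}<2.27,\qquad\sum_{j\ge2}\frac{5\theta^j}{j!\,(2j+1)}>1.26 .$$

Multiplied by $(1+q)/q$, the expression (D2) is thus at most

$$-(1+q)\big(\tfrac13+\tfrac89q\big)+\tfrac54q\,(2.27-1.26q)\le-\tfrac13+1.62q-2.46q^2<0,$$

since the last quadratic has negative discriminant. The tilted mean of $v^2$ at $\theta=\frac43$ is therefore below $q$, so $\theta_q>\frac43$. Together with Steps 1 and 2, this proves part 2.

**The whole interval.** Assume $\Lambda(q)>1$, and put

$$\psi(\xi)=\frac{v(\xi)e^{\theta_qv(\xi)^2}}{\sqrt q\,N_q}-\sqrt{\frac\pi2}\,\xi,\qquad K(y)=\int_y^\infty\psi\,d\gamma,\qquad\widehat K(s)=\int_0^\infty e^{-sy^2}K(y)\,dy .$$

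Equation (3) and Fubini's theorem give

$$\Phi_q(r)-r=2\sqrt{2/\pi}\;a_r\,\widehat K(a_r^2/2).$$

Hence $\widehat K(0)>0$, and $\widehat K(s_1)=0$ for $s_1=a_{\sqrt q}^2/2$.

By the unimodality of $h_{\theta_q}$, the set $\{\xi>0:\psi(\xi)>0\}$ is a bounded interval. The function $K$ increases before this interval, decreases on it, and is negative after it. So $\{y>0:K(y)>0\}$ is also a bounded interval $(y_1,y_2)$, and it is nonempty because $\widehat K(0)>0$.

Let $0<s<s_1$. Then $e^{-sy^2}=z^{s/s_1}$ is a strictly concave function of $z=e^{-s_1y^2}$. Let $c_0+c_1z$ be its chord through the points corresponding to $y_1$ and $y_2$. Strict concavity gives $c_0>0$. The difference $z^{s/s_1}-c_0-c_1z$ is nonnegative on $(y_1,y_2)$ and nonpositive elsewhere. Integrating it against $K$ gives

$$\widehat K(s)\ge c_0\widehat K(0)+c_1\widehat K(s_1)>0 .$$

This proves part 3. ∎
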